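\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}{\bm{o}}

\title{A Short Proof of Cooperation Enforcement\\ in Repeated Public Goods Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far one agent can discipline a whole group is a basic question about social
dilemmas. Li and Hao studied it in the $n$-player repeated public goods game
with multiplication factor $n/2<r<n$. They proved that if one player opens with
cooperation and follows a memory-one strategy obeying certain explicit
constraints, then every opponent's long-run average payoff is below that of
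mutual cooperation, unless the whole group cooperates with limiting frequency
one. Here, we give a short, self-contained proof of this theorem at full
strength. We charge an opponent an imaginary fine when the focal player stops
cooperating and refund it when she resumes. This changes no long-run payoff, but
it makes mutual cooperation his unique best outcome in a single stage. Moreover,
the same argument gives a bound at every finite horizon and covers discount
factors sufficiently close to one.
\end{abstract}

\section{Introduction}

Agents who share the returns of a common effort are each tempted to leave the
effort to the others \citep{hardin}. The public goods game (PGG) is the standard
model of this tension. Each of $n$ players may put one token into a pot, which
is multiplied by a factor $r\in(1,n)$ and split evenly. The group does best when
everybody contributes, while each member does best by keeping his token.

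When the game is repeated, a single player can have considerable control over
the others. In the prisoner's dilemma she can fix her opponent's payoff
\citep{boerlijst} or impose a linear relation between the two payoffs
\citep{press}, and such zero-determinant strategies also exist in larger groups
\citep{hilbe14,pan}. For two players, \citet{akin} characterized the
\emph{good} memory-one strategies, against which the opponent reaches the
cooperative payoff only through mutual cooperation. The main theorem of
\citet{lihao} extends the sufficiency of Akin's conditions to the $n$-player PGG
with $r>n/2$. They call the resulting strategies \emph{cooperation enforcing}.

Their proof, the only one we know for $n$ players, follows the elimination
method of \citet{akin} and \citet{hao}. It introduces a marginal distribution
with $4(n-1)$ coordinates, expands a linear identity and the opponent's payoff
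in these coordinates, eliminates one of them, and determines the signs of the
coefficients that result.

In this work, we prove the theorem by comparing outcomes of a single stage.
Imagine that an opponent pays a fine $\lambda$ whenever the focal player switches
from cooperation to defection, and gets it back whenever she switches back. Fines
and refunds alternate, so his long-run average is unaffected. The constraints of
Li and Hao say that some $\lambda$ is both large enough to wipe out the profit of
a lone defector and too small for the refund to compensate for a stage of
punishment. With that $\lambda$, every outcome other than mutual cooperation is
strictly worse for him, and the theorem follows by averaging.

Adding transfers that cancel over time is an established device. It is the
potential-based reward shaping of \citet{ng}, and \citet{mcavoy} use a potential
on the focal player's own action to enforce payoff equalities. Payoff
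inequalities have been obtained by comparison with a zero-determinant strategy
\citep{ueda25} and by splitting off a zero-determinant part \citep{liu}. Our
contribution is to apply the device to cooperation enforcement, with a fine that
makes every comparison strict.

This simplifies the proof in three ways. First, the marginal distribution, the
expansions and the elimination are replaced by three short payoff comparisons.
Second, no equality case is left to examine, so the payoff bound and the
uniqueness of the optimum come in one step. Third, the comparisons involve no
limit, so they can be reused for finite horizons and for sufficiently patient
discounting opponents.

\section{Repeated Multiplayer Games}

Let $n\ge2$ and $1<r<n$. In every stage each player cooperates ($c$) or defects
($d$), and the outcome $\oo\in\{c,d\}^n$ is observed by all. Mutual cooperation
is written $c^n$.

\begin{definition}
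A player with $k$ cooperating opponents receives
\[
R_{c,k}=\frac{r(k+1)}{n}-1\quad\text{if he cooperates},\qquad
R_{d,k}=\frac{rk}{n}\quad\text{if he defects}.
\]
We write $u_l(\oo)$ for the payoff of player $l$ in outcome $\oo$, and
$R=R_{c,n-1}=r-1$ for the payoff of mutual cooperation.
\end{definition}

Note that $R_{c,k}<R_{d,k}$, because $r<n$. We single out a focal player $i$.

\begin{definition}
A memory-one strategy $\bm p$ of player $i$ consists of a first action and
numbers $p_{a,k}\in[0,1]$, for $a\in\{c,d\}$ and $0\le k\le n-1$. After a stage
in which she played $a$ and $k$ of her opponents cooperated, she cooperates with
probability $p_{a,k}$, whatever happened earlier. If $\oo$ is the outcome of that
stage, we denote this probability by $p(\oo)$. We also put $x(\oo)=1$ if $i$
cooperates in $\oo$, and $x(\oo)=0$ otherwise.
\end{definition}

The opponents are unrestricted: they may use the entire history and correlate
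their actions. Let $\oo_t$ be the outcome of stage $t$ and $\bm v(t)$ its
distribution. A \emph{limit distribution} is any limit point
$\bm v=(v_{\oo})$ of the averages $\frac1T\sum_{t=1}^T\bm v(t)$. The
corresponding payoff of player $l$ is $\pi_l=\sum_{\oo}v_{\oo}\,u_l(\oo)$.

That fines and refunds cancel is the content of the next identity, known as
Akin's lemma. We include its standard proof, which \citet{akin} credits to
\citet{hilbe13}.

\begin{lemma}\label{lem:cancel}
If $i$ uses a memory-one strategy, then
$\sum_{\oo}v_{\oo}\,\bigl(p(\oo)-x(\oo)\bigr)=0$ for every limit distribution
$\bm v$.
\end{lemma}

\begin{proof}
Both $\E\,p(\oo_t)$ and $\E\,x(\oo_{t+1})$ are the probability that $i$
cooperates in stage $t+1$. Hence
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\E\bigl[p(\oo_t)-x(\oo_t)\bigr]
=\E\,x(\oo_{T+1})-\E\,x(\oo_1)\in[-1,1].
\end{equation}
Divide by $T$ and pass to the limit along a subsequence defining $\bm v$.
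\end{proof}

\section{Cooperation Enforcing Strategy}

We now state the definition and the main theorem of \citet{lihao}.

\begin{definition}[Cooperation Enforcing Strategy]\label{def:ce}
A memory-one strategy $\bm p$ of player $i$ is cooperation enforcing if\\
(1) its first action is $c$;\\
(2) $p_{c,n-1}=1$;\\
(3) for all strategies of the opponents and every limit distribution, either
$\pi_l=R$ for all players $l$, or $\pi_j<R$ for all $j\ne i$.
\end{definition}

\begin{theorem}[Li and Hao]\label{thm:main}
Let $n/2<r<n$. A memory-one strategy $\bm p$ with first action $c$ is
cooperation enforcing whenever
\begin{equation}\label{eq:constraints}
\left\{
\begin{aligned}
p_{c,n-1}&=1,\qquad p_{c,n-2}<1,\\
p_{d,n-1}&<\frac{(1-p_{c,n-2})(R-R_{c,n-2})}{R_{d,n-1}-R},\\
p_{d,k}&<\frac{(1-p_{c,n-2})(R-R_{d,k})}{R_{d,n-1}-R}\qquad(0\le k\le n-2).
\end{aligned}
\right.
\end{equation}
\end{theorem}

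\begin{proof}
Only condition (3) of Definition \ref{def:ce} needs an argument. Put
$\lambda_0=(R_{d,n-1}-R)/(1-p_{c,n-2})>0$. The last two lines of
eq.~\eqref{eq:constraints} say that
\begin{equation}\label{eq:refund}
R_{c,n-2}+\lambda p_{d,n-1}<R,\qquad
R_{d,k}+\lambda p_{d,k}<R\quad(0\le k\le n-2)
\end{equation}
for $\lambda=\lambda_0$. These finitely many strict inequalities also hold for
some $\lambda>\lambda_0$, which we fix. Define the \emph{adjusted payoff} of an
opponent $j$ by adding his expected refund or subtracting his expected fine:
\[
w_j(\oo)=u_j(\oo)+\lambda\bigl(p(\oo)-x(\oo)\bigr).
\]
Then $w_j(c^n)=R$, since $p_{c,n-1}=1$. In every other outcome, $w_j(\oo)<R$:
\begin{itemize}
\item \emph{Player $i$ defects.} Let $k$ players cooperate. Then $j$ receives
$R_{c,n-2}$ if $k=n-1$, and at most his share $R_{d,k}$ of the pot otherwise.
So $w_j(\oo)<R$ by eq.~\eqref{eq:refund}.
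\item \emph{Player $j$ is the only defector.} Then
$w_j(\oo)=R_{d,n-1}-\lambda(1-p_{c,n-2})<R$, since $\lambda>\lambda_0$.
\item \emph{Player $i$ cooperates and some player other than $j$ defects.} Then
$w_j(\oo)\le u_j(\oo)\le R_{d,n-2}=r-2r/n<R$, since $r>n/2$.
\end{itemize}
By Lemma \ref{lem:cancel}, $\pi_j=\sum_{\oo}v_{\oo}\,w_j(\oo)$. Thus if
$v_{c^n}<1$, every opponent $j$ has $\pi_j<R$. If $v_{c^n}=1$, every player
receives $R$.
\end{proof}

Each hypothesis has one job. The bounds on $p_{d,k}$ limit the refund, the
condition $p_{c,n-2}<1$ lets the fine reach a lone defector, and $r>n/2$ makes
defection unprofitable once somebody else defects. The last case needs no fine,
which explains why $p_{c,0},\dots,p_{c,n-3}$ are unconstrained.

It is worth relating this to the earlier proofs. Their elimination step is
algebraically equivalent to taking the borderline fine $\lambda=\lambda_0$. A
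lone defection then ties with mutual cooperation, and Lemma \ref{lem:cancel} must
be used a second time to show that it has frequency zero. That step is explicit
in Case (iv) of Akin's proof (Theorem 2.1 of the arXiv version) and implicit in
\citet{lihao}. Raising the fine slightly makes it unnecessary.

As a case study, take $n=3$ and $r=2$, so that $R=1$. Let $i$ use the strategy
that Li and Hao call Win-Stay Lose-Shift, with $p_{c,2}=p_{d,2}=1$ and all other
entries zero. Any fine in $(1/3,2/3)$ works. Table \ref{tab:wsls} shows the whole
verification for $\lambda=1/2$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|cccccccc}
$\oo$ & $ccc$ & $cdc$ & $ccd$ & $cdd$ & $dcc$ & $ddc$ & $dcd$ & $ddd$\\
\hline
$u_j$ & $1$ & $4/3$ & $1/3$ & $2/3$ & $1/3$ & $2/3$ & $-1/3$ & $0$\\
$p-x$ & $0$ & $-1$ & $-1$ & $-1$ & $1$ & $0$ & $0$ & $0$\\
$w_j$ & $\mathbf{1}$ & $5/6$ & $-1/6$ & $1/6$ & $5/6$ & $2/3$ & $-1/3$ & $0$
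\end{tabular}
\caption{True and adjusted payoffs of $j$. An outcome lists the actions of $i$,
$j$ and the third player, in this order. The adjusted payoff is maximal only at
$ccc$.}
\label{tab:wsls}
\end{table}

\section{Cooperation Enforcement on Collusive and Impatient Players}

The proof of Theorem \ref{thm:main} is complete, and this section records some
by-products. We keep the hypotheses of the theorem and the fine $\lambda$ from
its proof.

Collusion needs no separate treatment, because the opponents were allowed to
coordinate. If $v_{c^n}<1$, each member of an alliance of opponents earns less
than $R$, and hence so does the alliance on average.

Next consider opponents who care about the near future. Let
\[
\varepsilon=R-\max_{\oo\ne c^n}w_j(\oo)>0,
\]
which by symmetry is the same for all $j\ne i$. Part (1) below is a one-sided
analogue of the finite-horizon bound of \citet{ueda26} for zero-determinant
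strategies. Part (2) uses the discounted telescoping sum of \citet{hilbe15}.

\begin{corollary}\label{cor:impatient}
Under the hypotheses of Theorem \ref{thm:main}, the following hold for every
$j\ne i$, however the opponents play.\\
(1) Let $N_T$ be the number of stages $t\le T$ with $\oo_t\ne c^n$. For all
$T\ge1$,
\[
\sum_{t=1}^T\E\,u_j(\oo_t)\le TR+\lambda-\varepsilon\,\E N_T.
\]
(2) If $0<\delta<1$ and $\delta>1-\varepsilon/\lambda$, then
\[
(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\E\,u_j(\oo_t)\le R,
\]
with equality if and only if, almost surely, everybody cooperates in every stage.
\end{corollary}

\begin{proof}
(1) We have $\sum_{t\le T}w_j(\oo_t)\le TR-\varepsilon N_T$. By
eq.~\eqref{eq:telescope}, replacing $w_j$ by $u_j$ changes the expectation of
this sum by at most $\lambda$.

(2) Put
\[
\tilde w_j=w_j+\lambda(1-\delta)(1-p)=u_j+\lambda\bigl[(1-x)-\delta(1-p)\bigr].
\]
The first expression equals $R$ at $c^n$ and is at most
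$R-\varepsilon+\lambda(1-\delta)<R$ elsewhere, so the claim holds with
$\tilde w_j$ in place of $u_j$. Let $y_t$ be the probability that $i$ defects in
stage $t$. The second expression gives
\[
\sum_{t\ge1}\delta^{t-1}\,\E\bigl[\tilde w_j(\oo_t)-u_j(\oo_t)\bigr]
=\lambda\sum_{t\ge1}\delta^{t-1}(y_t-\delta y_{t+1})=\lambda y_1=0.\qedhere
\]
\end{proof}

In the case study $\lambda=1/2$ and $\varepsilon=1/6$. An opponent's expected
total gain over mutual cooperation is therefore at most half a token at any
horizon, and part (2) applies to every $\delta\in(2/3,1)$. We do not claim that
these constants are optimal.

\section{Conclusions and Future Work}

We have reproved the cooperation enforcement theorem of Li and Hao with a
refundable fine. For $n/2<r<n$, their constraints supply a fine under which
mutual cooperation is each opponent's unique best outcome, and one telescoping
sum carries this over to the repeated game. Like the original theorem, our result
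gives sufficient conditions only. A natural next step is to let the fine depend
on the whole outcome, in order to describe all cooperation enforcing memory-one
strategies. Another is to look for similar fines when the return on the pot is
non-linear or when players have several contribution levels.

\end{document}
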